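# Non-conservativity of the Equality Axioms over First-order Modal and Term-modal Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that adding equality to a normal, substitution-closed first-order modal logic with classical quantification need not be conservative. A one-variable axiom of modal depth one adds no modality-free theorems to quantified **KTB** with the Barcan formula. Together with the reflexivity of equality and Leibniz's law for variables, however, it proves that there is only one individual. Conservativity was known for pretransitive logics, and we prove a converse. If a propositional logic in finitely many modalities is axiomatized by the reflexivity axioms and any set of Lemmon–Scott axioms, then equality is conservative over all its first-order extensions exactly when it is pretransitive. In term-modal logic even a master modality does not suffice. We add finitely many schemata to the equality-free part of Liberman et al.'s system so that "everyone knows" obeys **S5**, the system is consistent, and the same two equality axioms make it inconsistent.

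## 1 Introduction

This paper proves that the equality axioms

$$\mathsf{Id}\quad x=x \qquad\qquad \mathsf{PS}\quad x=y\to(\varphi(x/z)\to\varphi(y/z))$$

can produce new equality-free theorems when they are added to a first-order modal logic. In a term-modal logic, where modal operators are indexed by terms [5], they can produce a contradiction.

Both axioms belong to the Hilbert-style system $\mathsf{H}\mathbf{K}$ of Liberman et al. [11], which restricts $\mathsf{PS}$ to variables in order to accommodate non-rigid terms. Sawasaki [16] showed that the equality axioms of $\mathsf{H}\mathbf{K}$ are too weak, since they do not yield $x=c\to(P(x)\to P(c))$, and asked for complete systems for $\mathbf K$ and other term-modal logics. Any uniform way of equipping modal logics with equality also faces the opposite question. Are even these weak axioms harmless, in the sense that they leave the equality-free theorems unchanged?

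In classical logic they are. A derivation contains finitely many relation symbols, and equality can be replaced in it by indiscernibility with respect to those symbols [14]. Conservativity also holds for all superintuitionistic predicate logics; see Shimura and Suzuki [17] and Gabbay, Shehtman and Skvortsov [6, Chapter 2]. In [6] it is further proved for the modal logics called there conically expressive. These are the *pretransitive* logics, which prove $\Box^{\le n}p\to\Box^{n+1}p$ for some $n$. The case of arbitrary modal logics is left open in [6], and we know of no later solution. Fine [4] found a failure of conservativity, but its source is a weakened quantification theory. Recent work on equality in quantified modal logic concerns complete calculi for Horn frame conditions [12] and the effect of equality and non-rigid constants on fusions [10].

We answer the general question negatively. Our first counterexample is the axiom

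$$\mathsf{AE}\qquad \forall x(P(x)\to\Box P(x))\to(\exists xP(x)\to\forall xP(x)).$$

It says that a property which is essential to all its bearers is trivial. It thus resembles the anti-essentialist principles of Parsons [13] and Fine [3], but it makes no exception for properties defined with parameters. With equality, $\mathsf{AE}$ immediately yields $x=y$. The difficulty is to show that no equality-free formula, with any parameters, can do the same work. Our main results are the following.

- Over quantified $\mathbf{KTB}$, and over quantified $\mathbf{S5}$ with two or more modalities, $\mathsf{AE}$ has no new modality-free consequences. Hence equality is not conservative over the resulting logics (Theorem 1).
- For logics of classes of reflexive frames closed under weak products, the sufficient condition of [6] is also necessary: equality is conservative over all first-order extensions if and only if the logic is pretransitive (Theorem 2). This covers all reflexive multi-modal Lemmon–Scott logics.
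- In term-modal logic, equality can collapse all agents into one even when each agent obeys $\mathbf{S5}$ (Theorem 3). In another system it causes inconsistency although "everyone knows" obeys $\mathbf{S5}$ (Theorem 4). So the positive theorem of [6] does not extend to term-modal logic.

As in [16], unprovability is established by models made for the purpose. In the first-order modal case their individuals are Carnap's individual concepts [1], that is, the meanings of non-rigid terms. We subject these to a finite-support condition borrowed from Fraenkel–Mostowski permutation models [9].

Section 2 fixes the languages, systems and semantics. Section 3 introduces concept models and proves the failure of conservativity. Section 4 proves the characterization and shows that conservativity is undecidable. Section 5 treats term-modal logic.

## 2 Syntax, Semantics and Hilbert-style Systems

We begin with ordinary modal operators and postpone term-modal ones to Section 5.

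**Definition 1 (Language).** Fix $m\ge1$. We have countably infinitely many variables, and countably infinitely many relation symbols of each arity $n\ge0$. The formulas of $\mathcal L$ are given by

$$\varphi::=P(x_1,\dots,x_n)\mid\bot\mid\neg\varphi\mid\varphi\land\varphi\mid\Box_a\varphi\mid\forall x\varphi\qquad(1\le a\le m).$$

The language $\mathcal L^=$ has the atoms $x=y$ in addition.

Besides the usual abbreviations, we write

$$\Box\varphi:=\bigwedge_{a}\Box_a\varphi,\qquad\Diamond\varphi:=\neg\Box\neg\varphi,\qquad\Box^{\le n}\varphi:=\bigwedge_{0\le i\le n}\Box^i\varphi.$$

Propositional letters are nullary relation symbols. We identify formulas that differ only in the names of bound variables, and all substitutions avoid capture. An *instance* of a formula is obtained by uniformly replacing its atoms $P(\bar y)$ with formulas $\varphi_P(\bar y/\bar x)$. The formula $\varphi_P$ may have free variables other than $\bar x$, called *parameters*. The equality symbol is never replaced.

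| Name | Axiom or rule |
|---|---|
| | all propositional tautologies |
| $\mathsf{UE}$ | $\forall x\varphi\to\varphi(y/x)$ |
| $\mathsf{K}$ | $\Box_a(\varphi\to\psi)\to(\Box_a\varphi\to\Box_a\psi)$ |
| $\mathsf{MP}$ | $\varphi,\ \varphi\to\psi\ /\ \psi$ |
| $\mathsf{KG}$ | $\varphi\ /\ \Box_a\varphi$ |
| $\mathsf{UG}$ | $\varphi\to\psi\ /\ \varphi\to\forall x\psi$, where $x$ is not free in $\varphi$ |

*Table 1: The basic axioms and rules*

**Definition 2 (Logic).** A *logic* in $\mathcal L$ or $\mathcal L^=$ is a set of formulas that contains the axioms of Table 1 and is closed under its rules and under instances. The least logic containing $L$ and $\alpha$ is $L+\alpha$. For a normal propositional logic $\Lambda$, the least logic in $\mathcal L$ containing $\Lambda$ is $\mathbf Q\Lambda$. We write $\mathsf{BF}$ for the Barcan formulas $\forall x\Box_aP(x)\to\Box_a\forall xP(x)$.

Logics are in $\mathcal L$ unless otherwise stated. We use the standard fact that substitutions can be moved to the beginning of a derivation. Thus the least logic containing $\Gamma$ consists of the formulas derivable by Table 1 from instances of members of $\Gamma$.

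**Definition 3 (Conservativity).** For a logic $L$, let $L^=$ be the least logic in $\mathcal L^=$ containing $L$, $\mathsf{Id}$ and $\mathsf{PS}$. *Equality is conservative over $L$* if $L^=\cap\mathcal L=L$.

We do not include the necessity of distinctness, $x\ne y\to\Box\,x\ne y$. Leaving it out makes our negative results stronger.

**Definition 4 (Frame and Model).** A *frame* $F$ is a non-empty set of worlds with binary relations $R_1,\dots,R_m$. It is *reflexive* if each $R_a$ is. A *model* $M=\langle D,F,I\rangle$ adds a non-empty domain $D$ and a relation $I(P,w)\subseteq D^n$ for each $n$-ary $P$ and each world $w$. Satisfaction $M,w\models_v\varphi$ under a valuation $v$ is defined as usual for constant domains. A formula is *true in* $M$ if it is satisfied at all worlds under all valuations.

We put $R:=\bigcup_aR_a$, so that $\Box$ is the box of $R$. Paths and reachability refer to $R$. The set of worlds reachable from $w$ in at most $k$ steps is $B_k(w)$. When the model and the values of the parameters are fixed, $w\models\varphi[d]$ means that $\varphi(x)$ holds at $w$ with $d$ assigned to $x$, and likewise for several variables.

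**Proposition 1 (Soundness).** Suppose that the frame of $M$ validates $\Lambda$ and that all $\mathcal L$-instances of $\alpha$ are true in $M$. Then all members of $\mathbf Q\Lambda+\mathsf{BF}+\alpha$ are true in $M$.

*Proof.* The axioms of Table 1 and the instances of $\Lambda$ and $\mathsf{BF}$ are true in $M$. The three rules preserve truth in $M$. ∎

## 3 Non-conservativity of the Equality Axioms

Our models will have infinitely many interchangeable directions, while each individual depends on finitely many of them. We first describe their frames.

**Definition 5 (Weak Product).** The *weak product* of a non-empty family of reflexive frames $F_i$ has as worlds all functions $w$ with $w(i)\in F_i$. We put $wR_aw'$ iff $w(i)R_aw'(i)$ for all $i$ and $w(i)=w'(i)$ for all but finitely many $i$.

A class of frames is *product-closed* if its members are reflexive and it is closed under weak products and generated subframes. A propositional logic is *product-closed* if it is the logic of such a class.

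Closure under generated subframes is only a convenience, since a weak product of generated subframes is a generated subframe of the weak product. By reflexivity one can move in a single coordinate: if $w(i)R_as$, then $wR_aw[i\mapsto s]$.

**Example 1.** A *Lemmon–Scott axiom* is a formula $\Diamond_\alpha\Box_\beta p\to\Box_\gamma\Diamond_\delta p$, where $\alpha,\beta,\gamma,\delta$ are possibly empty words over $\{1,\dots,m\}$. Its frame condition says that if $uR_\alpha u_1$ and $uR_\gamma u_2$, then $u_1R_\beta w$ and $u_2R_\delta w$ for some $w$. The logic of any set of these axioms is complete for the corresponding conditions [2, 15].

Weak products of reflexive frames preserve these conditions. Indeed, $u_1$ and $u_2$ differ in only finitely many coordinates. In those we take the paths supplied by the factors, and in all others we take constant paths. Generated subframes preserve the conditions too. Hence every logic axiomatized by the formulas $\Box_ap\to p$ together with any set of Lemmon–Scott axioms is product-closed. Examples are the $m$-modal logics $\mathbf{KT}_m$, $\mathbf{KTB}_m$, $\mathbf{S4}_m$ and $\mathbf{S5}_m$.

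**Definition 6 (Concept Model).** Let $M=\langle D,F,I\rangle$ be a model on a reflexive frame, and let $\kappa=\max(|F|,\aleph_0)$.

1. The frame $F^*$ is the subframe of the weak product of $\kappa$ copies of $F$ that consists of the functions $w:\kappa\to F$ taking each value $\kappa$ times.
2. A *concept* is a function $d:F^*\to D$. A set $S\subseteq\kappa$ *supports* $d$ if $d(w)=d(w')$ whenever $w$ and $w'$ agree on $S$.
3. A permutation $\pi$ of $\kappa$ acts by $\pi w=w\circ\pi^{-1}$ and $(\pi d)(w)=d(w\circ\pi)$.
4. A *concept model over $M$* is a model $N=\langle C,F^*,J\rangle$, where $C$ is a non-empty set of finitely supported concepts, closed under the permutations fixing $0$, and
$$\langle d_1,\dots,d_n\rangle\in J(P,w)\quad\text{iff}\quad\langle d_1(w),\dots,d_n(w)\rangle\in I(P,w(0)).$$
5. The model $M^*$ is the concept model whose domain contains all finitely supported concepts.

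Changing finitely many coordinates never leads out of $F^*$, so $F^*$ is a generated subframe of the weak product. A product-closed class containing $F$ therefore contains $F^*$.

Intuitively, coordinate $0$ carries the original model. The next two propositions limit what a formula can find out about the other coordinates.

**Proposition 2 (Symmetry).** Let $N$ be a concept model. Suppose that a finite set $S\ni0$ supports $v(x)$ for every free variable $x$ of $\varphi\in\mathcal L$. If $w$ and $w'$ agree on $S$, then $N,w\models_v\varphi$ iff $N,w'\models_v\varphi$.

*Proof.* For every $s\in F$, both $w^{-1}(s)\setminus S$ and $w'^{-1}(s)\setminus S$ have cardinality $\kappa$. So some permutation $\pi$ fixes $S$ pointwise and satisfies $\pi w=w'$. It permutes the worlds and the individuals of $N$, and it preserves and reflects each $R_a$. Moreover, $(\pi d)(\pi u)=d(u)$ and $(\pi u)(0)=u(0)$ for all $d$ and $u$. Hence $\pi$ is an automorphism of $N$.

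Since $u\circ\pi$ and $u$ always agree on $S$, this automorphism fixes every concept supported by $S$. The claim follows. ∎

**Proposition 3 (Locality).** Let $N$ be a concept model and let $\varphi\in\mathcal L$ have modal depth at most $k$. Suppose that $v(x)$ and $v'(x)$ agree on $B_k(w)$ for every free variable $x$ of $\varphi$. Then $N,w\models_v\varphi$ iff $N,w\models_{v'}\varphi$.

*Proof.* We use induction on $\varphi$. An atom depends only on the values of its arguments at $w$, and the Boolean cases are immediate. For a quantifier, assign the same concept on both sides. For $\Box_a\psi$, use the fact that $B_{k-1}(u)\subseteq B_k(w)$ whenever $wR_au$. ∎

A formula is *de dicto* if its subformulas of the form $\Box_a\psi$ have no free variables. In particular, all modality-free formulas are de dicto.

**Proposition 4.** A de dicto formula of $\mathcal L$ is true in $M^*$ iff it is true in $M$.

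*Proof.* Put $v_w(x):=v(x)(w)$. By induction on de dicto $\varphi$,

$$M^*,w\models_v\varphi\quad\text{iff}\quad M,w(0)\models_{v_w}\varphi.$$

The atomic case holds by definition. The quantifier case holds because each element of $D$ is the value of a constant concept. In the modal case the valuation is irrelevant, and $w\mapsto w(0)$ maps the $R_a$-successors of $w$ onto those of $w(0)$. Finally, every world and valuation of $M$ arise as $w(0)$ and $v_w$. ∎

Call a frame *separated* if, for every $k$, it has worlds $s,s'$ such that $s'$ is reachable from $s$ and $B_k(s)\cap B_k(s')=\emptyset$.

**Example 2.** The set $\mathbb Z$, with $iR_aj$ iff $|i-j|\le1$, is a separated frame for $\mathbf{KTB}_m$. For $m\ge2$ there is also a separated frame for $\mathbf{S5}_m$ on $\mathbb Z$. Its $R_1$-classes are the sets $\{2i,2i+1\}$, its $R_2$-classes are the sets $\{2i-1,2i\}$, and its other relations are the identity.

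**Proposition 5.** If $M$ is based on a reflexive separated frame $F$, then every $\mathcal L$-instance of $\mathsf{AE}$ is true in $M^*$.

*Proof.* Let $\varphi(x)$ have modal depth $k$, and fix values for its parameters. Suppose that

$$w\models\forall x(\varphi\to\Box\varphi)\qquad\text{and}\qquad w\models\varphi[d].$$

Given any individual $e$, we show that $w\models\varphi[e]$.

Choose a finite $S\ni0$ that supports $d$, $e$ and the values of the parameters, and choose $j\in\kappa\setminus S$. Take a path $s_0R\cdots Rs_r$ in $F$ with $B_k(s_0)\cap B_k(s_r)=\emptyset$, and put $w_i:=w[j\mapsto s_i]$. Then $w_0R\cdots Rw_r$, and all these worlds agree with $w$ on $S$. By Proposition 2, each $w_i$ satisfies $\forall x(\varphi\to\Box\varphi)$, and $w_0\models\varphi[d]$.

Define

$$h(u):=\begin{cases}d(u)&\text{if }u(j)\in B_k(s_0),\\ e(u)&\text{otherwise.}\end{cases}\tag{1}$$

This concept is supported by $S\cup\{j\}$, so it is an individual of $M^*$. If $u\in B_k(w_i)$, then $u(j)\in B_k(s_i)$. Hence $h$ agrees with $d$ on $B_k(w_0)$ and with $e$ on $B_k(w_r)$.

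Proposition 3 gives $w_0\models\varphi[h]$. Applying $\forall x(\varphi\to\Box\varphi)$ along the path gives $w_r\models\varphi[h]$. Proposition 3 now gives $w_r\models\varphi[e]$, and Proposition 2 gives $w\models\varphi[e]$. ∎

**Theorem 1 (Collapse).** Let $\Lambda$ be the logic of a product-closed class $\mathcal C$ that contains a separated frame. For example, $\Lambda$ may be $\mathbf{KTB}_m$, or $\mathbf{S5}_m$ with $m\ge2$. Put $L:=\mathbf Q\Lambda+\mathsf{BF}+\mathsf{AE}$.

1. Every de dicto member of $L$ is true in all models based on frames in $\mathcal C$. In particular, every modality-free member of $L$ is classically valid.
2. The logic $(\mathbf{QK}_m+\mathsf{AE})^=$ contains $\forall x\forall y\,x=y$.

Consequently, equality is not conservative over any logic between $\mathbf{QK}_m+\mathsf{AE}$ and $L$.

*Proof.* For item 1, suppose that a de dicto formula $\varphi$ fails in a model on $F_0\in\mathcal C$. Take a separated $F_1\in\mathcal C$, and let $F$ be the weak product of $F_0$ and $F_1$. Then $F$ belongs to $\mathcal C$ and is separated. The projection to $F_0$ is a surjective bounded morphism. Pulling the interpretation back along it gives a model $M$ on $F$ in which $\varphi$ fails. By Proposition 4, $\varphi$ fails in $M^*$. By Propositions 1 and 5, all members of $L$ are true in $M^*$. Thus $\varphi\notin L$.

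For item 2, $\mathsf{Id}$ and $\mathsf{KG}$ give $\Box\,y=y$, so $\mathsf{PS}$ gives $\forall x(y=x\to\Box\,y=x)$. Also $\mathsf{Id}$ gives $\exists x\,y=x$. The instance of $\mathsf{AE}$ with $y=x$ for $P(x)$ now yields $\forall x\,y=x$.

By item 2 and $\mathsf{PS}$, the formula $\exists xP(x)\to\forall xP(x)$ belongs to $(\mathbf{QK}_m+\mathsf{AE})^=$. By item 1, it does not belong to $L$. ∎

**Remark 1.** We may treat $=$ as one more relation symbol, interpreted in $M$ as identity. In $M^*$ it then expresses coincidence at the current world. By Propositions 4 and 5, $\mathsf{Id}$, the modality-free cases of $\mathsf{PS}$, and all $\mathcal L^=$-instances of $\mathsf{AE}$ are true there. So the collapse depends on the modal cases of $\mathsf{PS}$.

## 4 The Boundary of Conservativity

We now ask which propositional logics guarantee conservativity for all their first-order extensions. We start with the known positive case, and include a proof.

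For a finite set $\Sigma$ of relation symbols, let $\mathrm{Ind}(x,y)$ be the conjunction of the formulas

$$\forall\bar z\,\forall\bar z'\,(P(\bar z,x,\bar z')\leftrightarrow P(\bar z,y,\bar z'))$$

for all $P\in\Sigma$ and all argument places of $P$. For a binary symbol $E\notin\Sigma$, let $\eta$ be the sentence saying that $E$ is an equivalence relation and that

$$\forall x\forall y\,\bigl(E(x,y)\to\mathrm{Ind}(x,y)\land\Box E(x,y)\bigr).$$

**Proposition 6.** If $\varphi\in L^=\cap\mathcal L$, then $\Box^{\le k}\eta\to\varphi\in L$ for some $k$, some finite $\Sigma$ containing the relation symbols of $\varphi$, and some $E\notin\Sigma$.

*Proof.* Take a derivation of $\varphi$ from $\mathsf{Id}$, $\mathsf{PS}$ and instances of members of $L$. Let $\Sigma$ contain its relation symbols, and replace $=$ throughout by a new symbol $E$.

Let $T$ be the set of formulas $\psi$ such that $\Box^{\le k}\eta\to\psi\in L$ for some $k$. This set includes $L$, contains $\eta$, and is closed under the three rules. In particular, it contains $E(x,x)$. By induction on formulas $\psi$ over $\Sigma\cup\{E\}$, it also contains

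$$E(x,y)\to(\psi(x/z)\leftrightarrow\psi(y/z)).$$

The atomic cases use $\mathrm{Ind}$ and the equivalence axioms. The modal case uses $E(x,y)\to\Box E(x,y)$. Hence every line of the translated derivation is in $T$. ∎

**Proposition 7** ([6]). If $\Box^{\le n}p\to\Box^{n+1}p\in L$ for some $n$, then equality is conservative over $L$.

*Proof.* Substituting $\Box^{\le n}\mathrm{Ind}(x,y)$ for $E(x,y)$ turns $\eta$ into a member of $L$. Apply Proposition 6. ∎

For the converse we cannot rely on Theorem 1, because a frame with arbitrarily distant worlds need not be separated. We use the following weaker configuration.

**Proposition 8.** Let $\mathcal C$ be a product-closed class whose logic is not pretransitive. Then some $F\in\mathcal C$ has a world $t$ with the following properties.

1. There is a world $t'\ne t$ with $t'Rt$.
2. For every $s\in F$ and every $k$, the world $s$ is reachable from some $u\in F$ with $t\notin B_k(u)$.

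*Proof.* For each $n$, some $F_n\in\mathcal C$ refutes $\Box^{\le n}p\to\Box^{n+1}p$. So it has worlds with $s_nR^{n+1}t_n$ and $t_n\notin B_n(s_n)$. In the weak product of the $F_n$, put

$$t:=\langle t_0,t_1,\dots\rangle,\qquad u_n:=\langle s_0,\dots,s_n,t_{n+1},t_{n+2},\dots\rangle.$$

Then $u_0Rt$ and $u_0\ne t$. Also, $u_n$ is reachable from $u_{n+1}$, and $t\notin B_n(u_n)$.

Let $F$ be the subframe generated by all the $u_n$. Item 1 holds with $t'=u_0$. Every world of $F$ is reachable from $u_n$ for all sufficiently large $n$, which gives item 2. ∎

Let $\mathrm{TS}(Q)$ be the first-order sentence saying that the binary relation $Q$ is transitive and serial. Our second axiom is

$$\begin{aligned}\mathsf{FIN}\qquad&\forall xE(x,x)\land\forall x\forall y(E(x,y)\to\Box E(x,y))\land\mathrm{TS}(Q)\\&\qquad\to\exists x\exists y\exists z\,(E(x,y)\land E(x,z)\land Q(y,z)).\end{aligned}$$

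Taking equality for $E$, we see that $(\mathbf{QK}_m+\mathsf{FIN})^=$ contains the finiteness principle

$$\mathrm{TS}(Q)\to\exists yQ(y,y).\tag{2}$$

**Proposition 9.** If $\Lambda$ is product-closed and not pretransitive, then (2) does not belong to $\mathbf Q\Lambda+\mathsf{BF}+\mathsf{FIN}$.

*Proof.* Take $F$, $t$ and $t'$ from Proposition 8. Let $M=\langle\{0,1\},F,I\rangle$, where a unary symbol $P$ has extension $\{1\}$ at every world and all other symbols are empty. For finite $X\subseteq\kappa$, define a concept $d_X$ by

$$d_X(w)=1\quad\text{iff}\quad w(i)=t\text{ for some }i\in X.$$

It is supported by $X$, and $\pi d_X=d_{\pi[X]}$. So these concepts form the domain of a concept model $N$ over $M$, whose frame validates $\Lambda$. By Proposition 1, it suffices to show that all instances of $\mathsf{FIN}$ are true in $N$ and that some instance of (2) is not.

*The instances of $\mathsf{FIN}$.* Substitute $\varepsilon$ for $E$ and $\rho$ for $Q$, fix values for the parameters, and suppose that the antecedent holds at $w$. Let a finite $S\ni0$ support those values, and let $k$ be the modal depth of $\varepsilon$. By Proposition 2, the antecedent holds at every world agreeing with $w$ on $S$. We claim that

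$$w\models\varepsilon[d_{X\cap S},d_X]\qquad\text{for every finite }X.\tag{3}$$

For each $i\in X\setminus S$, choose $u_i\in F$ such that $w(i)$ is reachable from $u_i$ and $t\notin B_k(u_i)$. Let $w'$ result from $w$ by putting $u_i$ in each such coordinate $i$. Then $d_X$ and $d_{X\cap S}$ agree on $B_k(w')$. Since $\varepsilon$ is reflexive at $w'$, Proposition 3 gives $w'\models\varepsilon[d_{X\cap S},d_X]$.

Moving the coordinates in $X\setminus S$ one at a time gives a path from $w'$ to $w$ whose worlds all agree with $w$ on $S$. The second conjunct of the antecedent carries $\varepsilon[d_{X\cap S},d_X]$ along this path. This proves (3).

Since $\rho$ is transitive and serial at $w$, there are $X_0,X_1,\dots$ with $w\models\rho[d_{X_i},d_{X_j}]$ whenever $i<j$. As $S$ is finite, $X_i\cap S=X_j\cap S$ for some $i<j$. By (3), the individuals $d_{X_i\cap S}$, $d_{X_i}$ and $d_{X_j}$ witness the consequent.

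*A false instance of* (2). Put

$$\rho(x,y):=\neg P(y)\land\Bigl(P(x)\lor\bigl(\Box(P(x)\to P(y))\land\Diamond(P(y)\land\neg P(x))\bigr)\Bigr).$$

The second disjunct says that the successors satisfying $P(x)$ form a proper subset of those satisfying $P(y)$. Hence $\rho$ is irreflexive and transitive at every world $w$.

It is also serial. If $d_X(w)=1$, then $w\models\rho[d_X,d_\emptyset]$. Otherwise choose $j\notin X$ with $w(j)=t'$, and put $Y:=X\cup\{j\}$. Then $d_Y(w)=0$, and $d_X\le d_Y$ everywhere. At the successor $w[j\mapsto t]$, the value of $d_X$ is $0$ and that of $d_Y$ is $1$. Thus $w\models\rho[d_X,d_Y]$. ∎

**Theorem 2 (Characterization).** Let $\Lambda$ be product-closed. For instance, $\Lambda$ may be axiomatized by the formulas $\Box_ap\to p$ and any set of Lemmon–Scott axioms. The following are equivalent.

1. $\Lambda$ is pretransitive.
2. Equality is conservative over every logic containing $\mathbf Q\Lambda$.
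3. Equality is conservative over every logic containing $\mathbf Q\Lambda+\mathsf{BF}$.
4. Equality is conservative over $\mathbf Q\Lambda+\mathsf{BF}+\mathsf{FIN}$.

*Proof.* Item 1 implies item 2 by Proposition 7. The implications from 2 to 3 and from 3 to 4 are trivial. If item 1 fails, then formula (2) refutes item 4 by Proposition 9. ∎

**Corollary 1.** Consider the fifteen unimodal logics axiomatized over $\mathbf K$ by some of $\mathsf D,\mathsf T,\mathsf B,\mathsf 4,\mathsf 5$. Equality is conservative over all first-order extensions of such a logic iff the logic contains $\mathsf 4$ or $\mathsf 5$. Every fusion of two or more of these logics has a first-order extension over which equality is not conservative.

*Proof.* Each of $\mathsf 4$ and $\mathsf 5$ yields $\Box^2p\to\Box^3p$, so Proposition 7 applies. The other six logics are contained in $\mathbf{KTB}$, and the fusions are contained in $\mathbf{S5}_m$. For these, Theorem 1 applies. ∎

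The next two propositions show that other features of our counterexamples are needed. Let $\mathsf{Alt}_n$ be the formula $\bigvee_{0\le i\le n}\Box(\bigwedge_{j<i}p_j\to p_i)$, which bounds the number of successors by $n$.

**Proposition 10.** Equality is conservative over every logic $L$ containing $\mathsf{BF}$ and some $\mathsf{Alt}_n$.

*Proof.* We use the canonical model for a logic containing $\mathsf{BF}$ [8, Chapter 14], whose construction is the same for any $m$. It has a constant domain, the formulas true in it are exactly the members of $L$, and any two worlds are distinguished by a formula with parameters. Consequently, within any finite set of worlds, every subset is definable with parameters. The instances of $\mathsf{Alt}_n$ therefore ensure that each world has at most $n$ successors.

Let $\varphi\in L^=\cap\mathcal L$, take $\Box^{\le k}\eta\to\varphi\in L$ from Proposition 6, and let $w$ be any world. Put $B:=B_{k+1}(w)$ and $r:=|B|$. Choose a formula $\beta$, with fresh variables as parameters, that defines $B$ within the finite set $B_{k+1+r}(w)$. Writing $[\beta]\psi$ for $\Box(\beta\to\psi)$, put

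$$\varepsilon(x,y):=\bigwedge_{0\le i\le r}[\beta]^i\,\mathrm{Ind}(x,y).$$

At $u\in B$, this says that $\mathrm{Ind}(x,y)$ holds at every world reachable from $u$ by a path inside $B$. So $\eta$, with $\varepsilon$ substituted for $E$, holds throughout $B_k(w)$. Hence $\varphi$ holds at $w$ under every valuation, and $\varphi\in L$. ∎

The logic $\mathbf{KT}+\mathsf{Alt}_2$ is reflexive and not pretransitive, but it satisfies item 3 of Theorem 2. So closure under weak products cannot be omitted from that theorem.

**Proposition 11.** For every normal propositional logic $\Lambda$, equality is conservative over $\mathbf Q\Lambda$ and over $\mathbf Q\Lambda+\mathsf{BF}$.

*Proof.* Let $L$ be either logic. Following the idea of Hintikka [7], we read distinct free variables as denoting distinct individuals. Put $(x=x)^\circ:=\top$, and $(x=y)^\circ:=\bot$ for distinct variables $x,y$. Let $\circ$ fix the other atoms and commute with the connectives and boxes, and put

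$$(\forall x\psi)^\circ:=\forall x\psi^\circ\land\bigwedge\{\,(\psi(y/x))^\circ\mid y\text{ is free in }\forall x\psi\,\}.$$

By induction, the translation adds no free variables and, up to the order of conjuncts, commutes with renamings that are injective on the free variables. Also, $\varphi^\circ\leftrightarrow\varphi\in L$ for $\varphi\in\mathcal L$. It thus suffices to show that $(\varphi\sigma)^\circ\in L$ for every $\varphi\in L^=$ and every substitution $\sigma$ of variables for variables. We use induction on derivations.

The axioms are closed under such substitutions, so for them we need only consider $\varphi^\circ$.

- Instances of tautologies, of $\mathsf K$ and of members of $\Lambda$ translate to instances of the same formulas.
- $\mathsf{Id}$ and $\mathsf{PS}$ translate to tautologies.
- The translation of an instance of $\mathsf{BF}$ follows from $\mathsf{BF}$ and the distribution of $\Box_a$ over $\land$.
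- For $\mathsf{UE}$, if $y$ is free in $\forall x\psi$, then $(\psi(y/x))^\circ$ is a conjunct of $(\forall x\psi)^\circ$. Otherwise it is $\psi^\circ(y/x)$, which follows by $\mathsf{UE}$.

The steps for $\mathsf{MP}$ and $\mathsf{KG}$ are immediate. Suppose that $\mathsf{UG}$ leads from $\chi\to\psi$ to $\chi\to\forall x\psi$. The inductive hypothesis gives $(\chi\sigma)^\circ\to(\psi\,\sigma[x\mapsto y])^\circ\in L$ for every variable $y$. Taking $y$ fresh and applying $\mathsf{UG}$, we derive the first conjunct of $((\forall x\psi)\sigma)^\circ$ from $(\chi\sigma)^\circ$. The other choices of $y$ give the remaining conjuncts. ∎

Thus no counterexample is axiomatized by propositional formulas, whereas $\mathsf{AE}$ needs only one variable and one unary symbol.

**Corollary 2 (Undecidability).** Let $\Lambda\subseteq\mathbf{KTB}_m$, or let $\Lambda\subseteq\mathbf{S5}_m$ with $m\ge2$. It is undecidable whether, for a given formula $\alpha$, equality is conservative over $\mathbf Q\Lambda+\alpha$.

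*Proof.* For a classical equality-free sentence $\psi$ not containing $P$, put $L_\psi:=\mathbf Q\Lambda+(\psi\to\mathsf{AE})$. If $\psi$ is unsatisfiable, then $L_\psi=\mathbf Q\Lambda$, and Proposition 11 applies.

If $\psi$ is satisfiable, then it has a model with at least two elements, so $\psi\to(\exists xP(x)\to\forall xP(x))$ is not classically valid. By Theorem 1, this formula is not in $L_\psi$. By the argument for item 2 of that theorem, it is in $L_\psi^=$. Hence equality is conservative over $L_\psi$ iff $\psi$ is unsatisfiable, and the latter is undecidable. ∎

## 5 Non-conservativity in Term-modal Logic

We use the two-sorted language and the semantics of [11], as presented in [16], keeping $\bot$ as a primitive. Terms denote agents or objects, and constants and function symbols are interpreted at each world. Each agent $a$ has an accessibility relation $R_a$. For an agent term $t$, the formula $K_t\varphi$ holds at $w$ iff $\varphi$ holds at all $R_a$-successors of $w$, where $a$ is the value of $t$ at $w$.

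In this section $x,y,z$ are agent variables, and we put

$$\hat K_t\varphi:=\neg K_t\neg\varphi,\qquad\Box\varphi:=\forall zK_z\varphi\quad(z\text{ fresh}),\qquad\Diamond\varphi:=\neg\Box\neg\varphi.$$

So $\Box$ is the normal modality "everyone knows".

**Definition 7 (Term-modal Systems).** The system $\mathsf H\mathbf K^-$ is the equality-free part of $\mathsf H\mathbf K$. It consists of Table 1, with $K_t$ for $\Box_a$, and of $\forall u K_t\varphi\to K_t\forall u\varphi$ for variables $u$ of either sort not occurring in $t$. If $H$ extends $\mathsf H\mathbf K^-$ by schemata, then $H^=$ has the same schemata and rules in the language with equality, together with $\mathsf{Id}$ and $\mathsf{PS}$.

We will not need the other equality axioms of $\mathsf H\mathbf K$. As in Proposition 1, if all instances of the added schemata are true in a model, then so are all theorems of $H$.

Let $H_1$ extend $\mathsf H\mathbf K^-$ by the schemata

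$$K_x\varphi\to\varphi,\qquad\hat K_x\varphi\to K_x\hat K_x\varphi,\qquad\forall x(\varphi\to\Box\varphi)\to(\exists x\varphi\to\forall x\varphi).$$

**Theorem 3 (Collapse of Agents).** Suppose that the signature has a propositional letter $p$. Then $H_1^=$ proves $x=y$, and hence $K_xp\to K_yp$. For distinct variables $x,y$, the latter formula is not provable in $H_1$.

*Proof.* The derivation in $H_1^=$ is that of Theorem 1, followed by $\mathsf{PS}$.

For unprovability, let $F$ be $\mathbb Z$ with $iRj$ iff $|i-j|\le1$, and let $F^*=\langle W,R\rangle$. Say that a finite set $S$ *supports* a relation $a$ on $W$ if there is an equivalence relation $a_0$ on $\mathbb Z^S$ such that

$$w\,a\,w'\quad\text{iff}\quad w,w'\text{ agree outside }S\text{ and }(w|_S)\,a_0\,(w'|_S).$$

Every larger finite set then supports $a$ too. The agents are the finitely supported relations $a\subseteq R$, and $R_a:=a$. These are equivalence relations, so the first two schemata of $H_1$ are true.

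The union of the agents is $R$. Indeed, given $wRw'$, let $S$ be the set on which they differ, and let $a_0$ identify only $w|_S$ and $w'|_S$. Hence $\Box$ is the box of $R$.

There is one object. Every agent term other than a variable denotes the identity relation. The letter $p$ holds at $w$ iff $w(0)=0$, and all other relation symbols are empty. Write $a(w)$ for the $a$-class of $w$. We check the three facts about the model that were used in Proposition 5.

- *Symmetry.* Permutations of the coordinates that fix $0$ are automorphisms. If such a permutation fixes $S$ pointwise, it fixes every agent supported by $S$. So Proposition 2 holds.
- *Locality.* Proposition 3 holds by the same induction. Atoms do not depend on the valuation. In the case of $K_t\psi$, both valuations give the same successors of $w$, and these lie in $B_1(w)$.
- *Closure under* (1). If $S$ supports $d$ and $e$ and $j\notin S$, then coordinate $j$ is constant on every $d$-class and every $e$-class. So (1) defines the classes of an agent supported by $S\cup\{j\}$.

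The proof of Proposition 5 therefore shows that the third schema is true. Now take $w$ with $w(0)=0$. Assign the identity relation to $x$, and assign to $y$ an agent linking $w$ to $w[0\mapsto1]$. Then $K_xp$ holds at $w$ and $K_yp$ does not. ∎

So far, all our counterexamples exploit worlds too distant for a given formula to inspect. Term-modal logic has a second obstacle. Equal agents must agree on $K_x\varphi$ for every $\varphi$, including formulas that contain equality. This allows a diagonal argument in a model where $\Box$ ranges over all worlds.

For a formula $\varepsilon(x,y)$, possibly with parameters, put

$$\begin{aligned}x\sim y&:=\Box(K_x\bot\leftrightarrow K_y\bot),\\ \gamma_\varepsilon&:=\forall x\bigl(K_x\bot\leftrightarrow\exists y(x\sim y\land\neg\varepsilon(x,y))\bigr).\end{aligned}$$

Let $H_2$ extend $\mathsf H\mathbf K^-$ by the schemata

$$\Box\varphi\to\varphi,\qquad\Diamond\varphi\to\Box\Diamond\varphi,\qquad\Box\varphi\to K_t\varphi$$

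and the diagonal schema

$$\begin{aligned}\mathsf{DG}\qquad&\forall x\,\varepsilon(x,x)\land\forall x\forall y(\Diamond\varepsilon(x,y)\to\Box\varepsilon(y,x))\\&\qquad\to\Diamond\exists x\exists y\,\bigl(\varepsilon(x,y)\land\hat K_x\gamma_\varepsilon\land\neg\hat K_y\gamma_\varepsilon\bigr).\end{aligned}$$

The first three schemata make $\Box$ an $\mathbf{S5}$ modality that implies every $K_t$.

**Definition 8 (Twin Model).** The worlds of the *twin model* are the finite subsets of $\mathbb N$. For a world $Y$, let $\mu(Y)$ be the least number not in $Y$. For each $j\in\mathbb N$ there are two agents $a_j,b_j$ of *index* $j$, with

$$XR_{a_j}Y\ \text{ iff }\ j\notin X,\qquad\qquad XR_{b_j}Y\ \text{ iff }\ j\notin X\text{ and }\mu(Y)\ne j.$$

There is one object, all relation symbols are empty, and every agent term other than a variable denotes $a_0$.

Here $\Box$ ranges over all worlds. The formula $K_x\bot$ holds at $X$ iff the index of $x$ is in $X$. Hence $x\sim y$ says that $x$ and $y$ have the same index. The twins $a_j$ and $b_j$ disagree only about worlds with at least $j$ elements, and we show that a fixed formula cannot detect this when $j$ is large.

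**Proposition 12.** For every equality-free formula $\varphi$, all but finitely many $j$ have the following property in the twin model. At every world and under every valuation, changing the value of one variable from $a_j$ to $b_j$ does not change the truth value of $\varphi$.

*Proof.* For each world $X$, let $\mathfrak A_X$ be the classical structure on the set of agents with these relations:

- $d\approx e$ iff $d$ and $e$ have the same index;
- $U(d)$ iff the index of $d$ is in $X$;
- for each agent $d$, a predicate $N_d$ that holds of $d$ alone.

By a *classical formula* we mean an equality-free first-order formula in this vocabulary. If a classical formula mentions neither $N_{a_j}$ nor $N_{b_j}$, then, by induction, changing the value of a variable from $a_j$ to $b_j$ does not affect it. It is therefore enough to find a classical $\varphi^\dagger$ such that, for all $X$ and $v$,

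$$X\models_v\varphi\quad\text{iff}\quad\mathfrak A_X\models_v\varphi^\dagger.$$

*Small witnesses.* Let a classical formula $\theta$ have quantifier rank $r$ and $l$ free variables, and let it mention $q$ of the predicates $N_d$. Put $n(\theta):=r+l+q+1$. We claim that if $\mathfrak A_Y\models_v\theta$ for some $Y$, then this holds for some $Y$ with $|Y|<n(\theta)$.

Let $G$ contain the indices of those $q$ agents and of the values of the free variables, so that $|G|\le l+q$. If $|Y\setminus G|\le r$, there is nothing to prove. Otherwise let $Y'$ consist of $Y\cap G$ and $r$ elements of $Y\setminus G$.

The second player wins the $r$-round Ehrenfeucht–Fraïssé game between $\mathfrak A_Y$ and $\mathfrak A_{Y'}$, played in the vocabulary of $\theta$ and starting from the values of its free variables. She maintains a partial injection of indices that is the identity on $G$ and matches membership in $Y$ with membership in $Y'$, and she preserves the letters $a$ and $b$. This is possible because $Y$, $Y'$ and their complements each have at least $r$ elements outside $G$. Thus $\mathfrak A_{Y'}\models_v\theta$, which proves the claim.

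Let $\theta_i$ result from $\theta$ by replacing each atom $U(y)$ with $y\approx z_1\lor\dots\lor y\approx z_i$, where the $z$'s are fresh and the empty disjunction is $\bot$. By the claim, the classical formula

$$\theta^\exists:=\bigvee_{i<n(\theta)}\exists z_1\cdots\exists z_i\,\theta_i$$

holds in any $\mathfrak A_X$ under $v$ iff $\mathfrak A_Y\models_v\theta$ for some $Y$.

*The translation.* We define $\varphi^\dagger$ by induction. Atoms translate to $\bot$, connectives and agent quantifiers are kept, and object quantifiers are dropped. For each $j$, the condition $\mu(Y)=j$ is expressed in $\mathfrak A_Y$ by the sentence

$$\chi_j:=\bigwedge_{i<j}\exists y(N_{a_i}(y)\land U(y))\land\exists y(N_{a_j}(y)\land\neg U(y)).$$

Given $\theta=\psi^\dagger$, put

$$(\hat K_x\psi)^\dagger:=\neg U(x)\land\theta^\exists\land\bigwedge_{j<n(\theta)}\bigl(N_{b_j}(x)\to(\theta\land\neg\chi_j)^\exists\bigr).$$

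This is correct by definition if $x$ denotes some $a_j$, or some $b_j$ with $j<n(\theta)$. Suppose that $x$ denotes $b_j$ with $j\ge n(\theta)$. Every small witness $Y$ satisfies $\mu(Y)\le|Y|<j$, so it is accessible for $b_j$ from each $X$ with $j\notin X$. Hence the translation is correct in this case too.

For a non-variable term $t$, put $(\hat K_t\psi)^\dagger:=\exists z(N_{a_0}(z)\land(\hat K_z\psi)^\dagger)$ with $z$ fresh. The operators $K_t$ are treated by duality. ∎

**Theorem 4 (Inconsistency).** In every signature, $H_2$ is consistent and $H_2^=$ is inconsistent.

*Proof.* We show that the schemata of $H_2$ are true in the twin model. The first three hold because $\Box$ ranges over all worlds.

For $\mathsf{DG}$, let $\varepsilon$ be equality-free, fix values for its parameters, and suppose that the antecedent holds at some world. Then $\varepsilon$ defines the same reflexive and symmetric relation at every world. Put

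$$Z:=\{\,j\mid\varepsilon[a_j,b_j]\text{ fails}\,\}.$$

By reflexivity and Proposition 12, $Z$ is finite, and so it is a world. The formula $\exists y(x\sim y\land\neg\varepsilon(x,y))$ holds of exactly the agents whose index is in $Z$. Hence $\gamma_\varepsilon$ holds at $Z$ and at no other world.

Let $j:=\mu(Z)$. Since $j\notin Z$, we have $\varepsilon[a_j,b_j]$ and $ZR_{a_j}Z$. Since $\mu(Z)=j$, we do not have $ZR_{b_j}Z$. So at $Z$ the formula $\hat K_x\gamma_\varepsilon$ holds of $a_j$ and fails of $b_j$. This gives the consequent of $\mathsf{DG}$, and $H_2$ is consistent.

In $H_2^=$, take $x=y$ for $\varepsilon(x,y)$. The first conjunct of the antecedent of $\mathsf{DG}$ follows from $\mathsf{Id}$. From $\Box\,x=x$ and $\mathsf{PS}$ we obtain $x=y\to\Box\,y=x$. Since $\Box$ obeys $\mathbf{S5}$, this yields $\Diamond\,x=y\to\Box\,y=x$, and hence the second conjunct. So the consequent of $\mathsf{DG}$ is provable.

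On the other hand, $\mathsf{PS}$ gives $x=y\to(\hat K_x\gamma_\varepsilon\to\hat K_y\gamma_\varepsilon)$. By generalization and necessitation, the negation of that consequent is provable as well. ∎

## 6 Conclusion

We have shown that $\mathsf{Id}$ and $\mathsf{PS}$ are not always conservative over first-order modal logics. For product-closed propositional logics, pretransitivity is exactly what guarantees conservativity over all first-order extensions. For term-modal systems, even an $\mathbf{S5}$ master modality does not guarantee that consistency is preserved. Every repair of the incompleteness found in [16] must still prove $\mathsf{Id}$ and $\mathsf{PS}$, so no such repair is conservative over all schematic extensions of $\mathsf H\mathbf K^-$.

Two questions remain. The first is to characterize conservativity over all extensions of an arbitrary propositional logic. In the presence of $\mathsf{BF}$, Proposition 10 shows that the answer must take branching into account as well as distance. The second is whether conservativity can fail in a term-modal system in which both the individual agents and "everyone knows" obey $\mathbf{S5}$. Theorems 3 and 4 treat these two conditions only separately.
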